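# Non-Minimum-Phase Zeros and the Number of Past Inputs Needed by Policy Gradient for Stable SISO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods converge globally for noise-free linear quadratic control when the policy stores enough past inputs and outputs to reconstruct the state. We ask how many of the inputs can be dropped if the output window is long. We consider stable single-input single-output plants without zeros on the unit circle, and evaluate the cost after a steady-state white-noise warm-up. Let $k$ be the number of non-minimum-phase zeros, including those at infinity. With $k$ past inputs, we show that policy gradient converges linearly from every stabilizing policy, up to an error that is exponentially small in the length of the output window. For every $k\ge3$, this number is sharp in the worst case. We construct plants on which, with fewer inputs and any long output window, every descent path from the zero policy stays an arbitrarily large factor above the cost of another policy in the same class. Finally, on every plant with $s$ distinct non-real pairs of such zeros, fewer than $2s$ past inputs leave suboptimal stationary points for all long output windows.

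## 1. Introduction

Reinforcement learning often handles partial observation by giving the policy a window of recent data. Sometimes the window contains only observations, as in the frame stacking of Mnih et al. (2015), and sometimes it also contains past actions. This choice affects which policies can be represented. It may also affect whether a policy gradient (PG) method can find a good one.

Linear quadratic control allows the two effects to be separated. Under state feedback, the cost is gradient dominated and PG converges globally (Fazel et al., 2018). Under static output feedback or structural constraints, the stabilizing set can be disconnected (Feng and Lavaei, 2020; Fatkhullin and Polyak, 2021). For full-order dynamical controllers, it has at most two components (Zheng et al., 2021), and the linear quadratic Gaussian cost has no spurious local minima (Zheng and Tang, 2026).

Zhao et al. (2022) proposed input-output feedback (IOF), which applies a static gain to a finite past trajectory. For a noise-free single-input single-output (SISO) plant of order $n$, their policy stores $n$ inputs and $n$ outputs. Their global convergence analysis and that of Sadamoto and Hirai (2022) rely on exact state reconstruction. Extensions to noisy systems also use input and output windows of equal length (Fallah et al., 2025; Sadamoto and Tanaka, 2025). Fujinami et al. (2026) study windows without inputs, but measure the full state. To our knowledge, the number of past inputs needed for global convergence has not been determined.

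In this paper, we study IOF with $r$ past inputs and $p$ past outputs, for stable SISO plants without zeros on the unit circle. We use the warm-up cost of Zhao et al. (2022), started in steady state. Let $k$ count the non-minimum-phase (NMP) zeros, including those at infinity. We prove three results.

- **$k$ inputs suffice.** For $r=k$, PG converges linearly from every stabilizing policy, up to an error exponentially small in $p$ (Theorem 5). A minimum-phase plant of relative degree one thus needs just one past input, whatever its order.
- **$k-1$ inputs do not suffice in the worst case.** For every $k\ge3$ and $\Gamma>1$, there is a plant on which descent from the zero policy never comes within a factor $\Gamma$ of a certain policy that uses no past input. This holds for all $r<k$ and all large $p$ (Theorem 8). Also, for $n\ge3$ the $n$ inputs of Zhao et al. (2022) cannot in general be reduced to $n-1$ (Corollary 9).
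- **Non-real zeros obstruct gradient dominance on every plant.** If there are $s$ distinct non-real pairs of NMP zeros and $r<2s$, then suboptimal stationary points exist for all large $p$. For $r\le1$, there are $\Omega(p^s)$ local minima of exponentially large cost (Theorem 11).

In the second result, a good policy without past inputs exists, but descent cannot reach it. The cause is the branch of the logarithm of the return difference at a complex NMP zero. Interpolation at these zeros and its logarithmic form are classical in strong stabilization (Youla et al., 1974; Vidyasagar, 1985; Ganesh and Pearson, 1989). Our contribution is to relate them to the input window and to the optimization landscape.

Section 2 formulates the problem, and Section 3 derives properties of the cost. Section 4 proves convergence with $k$ inputs. Section 5 proves the lower bounds, and Section 6 concludes.

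## 2. Problem formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,$$
where $x_t\in\mathbb R^n$ and $u_t,y_t\in\mathbb R$. In the delay variable $q$, its transfer function is $G(q)=qC(I-qA)^{-1}B$. We make the following assumption throughout.

**Assumption 1.** The realization is minimal, $A$ is Schur stable, and $G$ has no zero on the unit circle. The state coordinates satisfy $AA^\top+BB^\top=I$.

The last condition can always be arranged by a similarity transformation.

Let $k$ be the number of zeros of $G$ in the open unit disc $\mathbb D$, counted with multiplicity. This is the relative degree plus the number of finite NMP zeros, so $1\le k\le n$. Let $Z$ be the multiset of the $k+1$ zeros of $qG(q)$ in $\mathbb D$. Vanishing and interpolation on $Z$ are always understood with multiplicity.

For $0\le r\le k$ and $p\ge n$, we consider the policy
$$u_t=-Kz_t,\qquad z_t=[u_{t-1},\dots,u_{t-r},\,y_{t-1},\dots,y_{t-p}]^\top. \tag{1}$$
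Let $\mathcal S_{r,p}$ be the set of stabilizing gains. As in Zhao et al. (2022), the window is filled by a warm-up with $x_{-p}\sim\mathcal N(0,I)$ and independent inputs $u_{-p},\dots,u_{-1}\sim\mathcal N(0,1)$. With the input weight normalized to one and $Q\ge0$, the cost is
$$J(K)=\mathbb E\sum_{t=0}^\infty\big(Qy_t^2+u_t^2\big).$$

By Assumption 1, the warm-up is equivalent to applying independent $\mathcal N(0,1)$ inputs at all negative times. Hence padding a gain with zeros does not change its cost, and the policy classes are nested in $r$ and $p$. We write $J^*$ for the cost of the optimal state feedback, which is a lower bound on $J$. The PG update is
$$K^{i+1}=K^i-\eta\nabla J(K^i). \tag{2}$$

**Remark.** Zhao et al. (2022) write $x_t=Sz_t$ and express the cost through $KS^\dagger$. That expression describes the law $u_t=-KS^\dagger Sz_t$, which can differ from (1); see also Fallah et al. (2025). For example, if $A=0$, $B=C=1$ and $K=[0,2]$, then $KS^\dagger=0$, whereas (1) gives $u_t=-2u_{t-2}$. We use the cost of the applied law (1), which is the one their zero-order algorithm estimates. For equal windows, global convergence for this cost is proved by Sadamoto and Hirai (2022).

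Let $\mathcal H$ be the set of functions analytic in a neighborhood of $\overline{\mathbb D}$. We call $g=\sum_j g_jq^j\in\mathcal H$ real if its coefficients are real, and write $g_{<j}$, $g_{\ge j}$, etc., for the corresponding parts of its series. With $\sigma$ the area measure normalized by $\sigma(\mathbb D)=1$, define
$$\|g\|_2^2=\sum_j|g_j|^2,\qquad \|g\|_{\mathcal D}^2=\sum_j j|g_j|^2=\int_{\mathbb D}|g'|^2d\sigma .$$
For $w\in\mathbb D$, the map $b_w(q)=(w-q)/(1-\bar wq)$ is a conformal involution of $\mathbb D$. The letter $c$ denotes positive constants that depend only on the plant and $Q$, and may change from line to line.

## 3. The warm-up cost of IOF policies

This section gives a state-space and a frequency-domain description of $J$. For $K=[D_1,\dots,D_r,N_1,\dots,N_p]$, define
$$D=1+\sum_{j=1}^rD_jq^j,\qquad N=\sum_{j=1}^pN_jq^j,\qquad F=D+NG .$$
The function $F$ is the return difference. The policy reads $(Fu)_t=0$ for $t\ge0$, and $F-D$ vanishes on $Z$.

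The closed-loop characteristic polynomial is $\det(I-qA)F(q)$. Thus $K$ is stabilizing if and only if $F$ has no zero in $\overline{\mathbb D}$. In that case, $f=\log F\in\mathcal H$ denotes the branch with $f(0)=0$. It depends continuously on $K$.

Let $\xi_t=[x_{t-p}^\top,u_{t-1},\dots,u_{t-p}]^\top$. Then $\xi_0\sim\mathcal N(0,I)$, and for suitable matrices
$$\xi_{t+1}=\mathbf A\xi_t+\mathbf Bu_t,\qquad x_t=T\xi_t,\qquad z_t=M\xi_t .$$
Set $\mathbf A_K=\mathbf A-\mathbf BKM$, $\ \Sigma_K=\sum_{t\ge0}\mathbb E\,\xi_t\xi_t^\top\ge I$, and $\bar J=1+J(K)$. Let $\Sigma^*$ be the corresponding sum under the optimal state feedback.

**Lemma 1.** For $K\in\mathcal S_{r,p}$ and any row vector $\Delta\in\mathbb R^{r+p}$,
$$\|F-1\|_2^2\le J(K),\qquad \|1/F\|_2^2\le\bar J, \tag{3}$$
$$c^{-1}\|\Delta\|\le\|\Delta M\|\le c\|\Delta\|, \tag{4}$$
$$\|K\|^2\le c\bar J,\qquad \operatorname{tr}\Sigma_K\le cp^2\bar J,\qquad \operatorname{tr}\Sigma^*\le cp^2. \tag{5}$$
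Moreover, the sublevel sets of $J$ are compact.

**Proof.** Since $u_0=-\sum_{j\ge1}F_ju_{-j}$, we have $\mathbb Eu_0^2=\|F-1\|_2^2$. The coefficient of $u_{-1}$ in $u_t$ is $(1/F)_{t+1}$. These facts give (3).

Next, $\|\Delta M\|^2=\mathbb E(\Delta z_0)^2=\|g\|_2^2$. Here $g=D_\Delta+N_\Delta G$, and $D_\Delta,N_\Delta$ are the polynomials without constant term formed from $\Delta$. This gives the upper bound in (4). Since $\deg D_\Delta\le k$, it is the Hermite interpolant of $g$ on $Z$, so $\|D_\Delta\|_2\le c\|g\|_2$. Since $|G|$ is bounded below on the circle, $\|N_\Delta\|_2\le c\|g-D_\Delta\|_2$. This gives the lower bound.

The first bound in (5) follows from (4) and $\|KM\|^2=\mathbb Eu_0^2$. As $A$ is stable, $\sum_{t\ge0}\mathbb E\|x_t\|^2\le c\bar J$. Hence
$$\operatorname{tr}\Sigma_K\le\sum_{t\ge-p}\mathbb E\big(\|x_t\|^2+pu_t^2\big)\le cp^2\bar J,$$
and the same argument applies to $\Sigma^*$.

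Finally, $\operatorname{tr}\Sigma_K\ge(1-\rho(\mathbf A_K)^2)^{-1}$, where $\rho$ is the spectral radius. Thus each sublevel set is bounded and stays away from the stability boundary. ∎

We will use the following standard consequence. Suppose that $\|\nabla^2J\|\le1/\eta$ on $\{J\le J(K^0)\}$. Taylor's formula, applied up to a first exit from this compact set, shows that the segments joining the iterates of (2) stay in the set. It also gives
$$J(K^{i+1})\le J(K^i)-\tfrac\eta2\|\nabla J(K^i)\|^2. \tag{6}$$

We now compare $J$ with the quadratic functional
$$V(f)=\int_{\mathbb D}\big(|f'|^2+Q|G'-Gf'|^2\big)\,d\sigma .$$
We need two classical facts. The local Douglas formula (Richter and Sundberg, 1991) states that, for $H\in\mathcal H$ and $|\zeta|=1$,
$$\Big\|\frac{H(q)-H(\zeta)}{q-\zeta}\Big\|_2^2=\int_{\mathbb D}|H'(w)|^2\,\frac{1-|w|^2}{|\zeta-w|^2}\,d\sigma(w). \tag{7}$$
The first Lebedev–Milin inequality (Duren, 1983, Ch. 5) states that $\|e^g\|_2^2\le\exp\|g\|_{\mathcal D}^2$ if $g(0)=0$. Apply it to $f\circ b_w-f(w)$ and use the conformal invariance of $\|\cdot\|_{\mathcal D}$. For any $f\in\mathcal H$ and $F=e^f$, this gives
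$$|F(w)|^2\le\|F\circ b_w\|_2^2\le|F(w)|^2\exp\|f\|_{\mathcal D}^2 . \tag{8}$$

**Lemma 2.** For $K\in\mathcal S_{r,p}$,
$$J(K)=\int_{\mathbb D}\frac{\|F\circ b_w\|_2^2}{|F(w)|^2}\big(|f'|^2+Q|G'-Gf'|^2\big)(w)\,d\sigma(w). \tag{9}$$
Consequently, $V(f)\le J(K)\le V(f)\exp\|f\|_{\mathcal D}^2$.

**Proof.** Suppose that $u_{-j}=1$ and all other inputs at negative times are zero. Then the input sequence has generating function $q^{-j}F_{<j}/F$. Let $W\in\{1,G\}$ and $H=W/F$. The part of $Wu$ at times $t\ge0$ has generating function
$$q^{-j}W_{\ge j}-H\,q^{-j}F_{\ge j}.$$
Multiplying by $\zeta^{j-1}$ and summing over $j\ge1$ yields
$$\frac{W(q)-W(\zeta)-H(q)\big(F(q)-F(\zeta)\big)}{q-\zeta}=F(\zeta)\,\frac{H(q)-H(\zeta)}{q-\zeta}.$$
By independence of the warm-up inputs and Parseval's identity, $\sum_{t\ge0}\mathbb E(Wu)_t^2$ is the mean square of this function over $|q|=|\zeta|=1$.

The Poisson integral of $|F|^2$ at $w$ equals $\|F\circ b_w\|_2^2$. Hence (7) gives
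$$\sum_{t\ge0}\mathbb E(Wu)_t^2=\int_{\mathbb D}|H'(w)|^2\,\|F\circ b_w\|_2^2\,d\sigma(w).$$
Since $H'=(W'-Wf')/F$, we obtain (9). The two bounds follow from (8). ∎

The next lemma turns interpolating functions into policies.

**Lemma 3.** Let $D$ be a real polynomial with $D(0)=1$ and $\deg D\le r$. Let $h\in\mathcal H$ be real with $h(0)=0$, and suppose that $e^h-D$ vanishes on $Z$. Form a policy from $D$ and $N_{\le p}$, where $N=(e^h-D)/G$. For large $p$, this policy is stabilizing. As $p\to\infty$, its function $f$ tends to $h$ uniformly on a disc of radius greater than one.

**Proof.** We have $N\in\mathcal H$ and $N(0)=0$. The return difference is $e^h-N_{>p}G$, and $N_{>p}\to0$ uniformly on such a disc. ∎

## 4. Policy gradient with $k$ past inputs

In this section, $r=k$. The window need not determine the state, but we show that this causes only an exponentially small error.

Let $\xi^\top P_K\xi$ be the cost-to-go from $\xi$, and set $E_K=KM-\mathbf B^\top P_K\mathbf A_K$. Apply the gradient formula and the cost difference lemma of Fazel et al. (2018) to the state feedback $KM$ for $(\mathbf A,\mathbf B)$. They give
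$$\nabla J(K)=2E_K\Sigma_KM^\top,\qquad J(K)-J^*\le\|\Sigma^*\|\,\|E_K\|^2. \tag{10}$$

It remains to show that $E_K$ nearly lies in the row space of $M$. This is an instance of approximate closure under policy improvement (Bhandari and Russo, 2019). We obtain it by inverting the minimum-phase part of the plant, as is done for unknown-input observers (Hautus, 1983).

**Lemma 4.** There is $\lambda\in(0,1)$, depending only on the plant, such that every $K\in\mathcal S_{k,p}$ admits a decomposition
$$E_K=\Delta M+e,\qquad \|e\|^2\le cp\bar J^3\lambda^{2p}.$$

**Proof.** Let $X(q)=q(I-qA)^{-1}B$, and let $D_X$ be its Hermite interpolant on $Z$, of degree at most $k$. Then $X=D_X+N_XG$, where $N_X$ has entries in $\mathcal H$ and $D_X(0)=N_X(0)=0$. Collect the coefficients of $D_X$ and $(N_X)_{\le p}$ in a matrix $S$. For some $\lambda\in(0,1)$,
$$\|T-SM\|^2\le\mathbb E\|x_0-Sz_0\|^2=\|(N_X)_{>p}G\|_2^2\le c\lambda^{2p}.$$

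Let $(\hat u,\hat y)$ be the closed-loop trajectory obtained from rest by adding one to $u_0$. Its generating functions are $1/F$ and $G/F$, so its $\ell^2$ norm is at most $c\bar J^{1/2}$ by (3). By the definition of $E_K$, the closed-loop trajectory $(u,y)$ from $\xi$ satisfies
$$-E_K\xi=\sum_{t\ge0}(u_t\hat u_t+Qy_t\hat y_t).$$

The closed loop can be started from any plant state $x$ and any window content $z$, consistent or not. The resulting trajectory is square summable and linear in $(x,z)$. Hence the sum above defines row vectors $E_x,E_z$ with $E_K=E_xT+E_zM$.

The trajectory from $(x,0)$ has generating functions
$$u=-NY/F,\qquad y=DY/F,\qquad Y=C(I-qA)^{-1}x .$$
On the unit circle, $|D|+|N|\le c\sqrt{p\bar J}$ by (5). Thus this trajectory has norm at most $c\sqrt p\,\bar J\|x\|$, and $\|E_x\|^2\le cp\bar J^3$. Take $\Delta=E_xS+E_z$ and $e=E_x(T-SM)$. ∎

**Theorem 5.** Under Assumption 1, there are $c_0\ge1$ and $\lambda\in(0,1)$, depending only on the plant and $Q$, such that for all $p\ge n$ and $K\in\mathcal S_{k,p}$,
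$$J(K)-J^*\le c_0p^2\|\nabla J(K)\|^2+c_0\big(1+J(K)\big)^4\lambda^p. \tag{11}$$
If $K^0\in\mathcal S_{k,p}$ and $0<\eta\le[c_0p^6(1+J(K^0))^5]^{-1}$, then the iterates of (2) are stabilizing and
$$J(K^i)-J^*\le\Big(1-\frac{\eta}{2c_0p^2}\Big)^i\big(J(K^0)-J^*\big)+c_0\big(1+J(K^0)\big)^4\lambda^p .$$

**Proof.** By (10) and Lemma 4,
$$\nabla J(K)\Delta^\top=2E_K\Sigma_K(E_K-e)^\top\ge E_K\Sigma_KE_K^\top-e\Sigma_Ke^\top\ge\|E_K\|^2-\|\Sigma_K\|\|e\|^2 .$$
By (4), $\|\Delta\|\le c(\|E_K\|+\|e\|)$. Young's inequality then yields
$$\|E_K\|^2\le c\|\nabla J(K)\|^2+c\|\Sigma_K\|\|e\|^2 .$$
Combining this with (5) and (10), we get
$$J(K)-J^*\le cp^2\|\nabla J(K)\|^2+cp^5\bar J^4\lambda^{2p}.$$
Since $p^5\lambda^p$ is bounded, (11) follows.

To bound the Hessian, write $J(K)=\operatorname{tr}[\mathbf Q_K\mathcal T_K(I)]$, where
$$\mathbf Q_K=QT^\top C^\top CT+M^\top K^\top KM,\quad \mathcal T_K=(\mathrm{id}-\mathcal L_K)^{-1},\quad \mathcal L_K(Y)=\mathbf A_KY\mathbf A_K^\top .$$
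The map $\mathcal T_K$ preserves the semidefinite order, so its induced spectral norm on symmetric matrices is $\|\Sigma_K\|$. Also, $\|\mathbf A_K\|\le c\bar J^{1/2}$ and $\operatorname{tr}\mathbf Q_K\le\bar J$.

Along a unit direction, the first derivatives of $\mathcal L_K$ and $\mathbf Q_K$ are at most $c\bar J^{1/2}$, and their second derivatives are at most $c$. Here $\mathbf Q_K$ is measured in the trace norm. Using $\mathcal T_K'=\mathcal T_K\mathcal L_K'\mathcal T_K$ twice gives
$$\|\nabla^2J(K)\|\le c\|\Sigma_K\|^3\bar J^2\le cp^6\bar J^5 .$$
Hence (6) holds when $c_0$ is large enough. Substituting (11) into (6) and iterating proves the last claim. ∎

In particular, starting from $K^0=0$, an $\varepsilon$-optimal policy is found with $p=O(\log(1/\varepsilon))$ and a number of iterations polynomial in $\log(1/\varepsilon)$.

## 5. Lower bounds on the number of past inputs

We first show that removing one more input can destroy every approximation guarantee. We then give an obstruction that applies to every plant with non-real NMP zeros.

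### 5.1 Failure with $k-1$ past inputs

Fix $k\ge3$. For a large parameter $L$, define
$$\omega=e^{\mathrm i\pi/(2k-2)},\qquad w(t)=(1-e^{-t})\,\omega,\qquad a=w(L),\qquad G_{\rm in}=q^{k-2}b_ab_{\bar a}.$$
The function $G_{\rm in}$ is real and all-pass, with $k$ zeros in $\mathbb D$. The angle is chosen so that $\operatorname{Re}a^{k-1}=0$. This splits the policies of low cost into separate classes.

**Lemma 6.** Suppose that $G$ has the same zeros in $\mathbb D$ as $G_{\rm in}$, and let $r<k$. Then $\{J<1/k\}$ is the disjoint union of the open sets
$$\mathcal W_m=\{K\in\mathcal S_{r,p}:\ J(K)<1/k,\ \ |\operatorname{Im}f(a)-2\pi m|<\pi/2\},\qquad m\in\mathbb Z .$$
Each nonempty $\mathcal W_m$ contains a local minimizer of $J$.

**Proof.** Since $F-D$ vanishes on $Z$, we have $D_j=F_j$ for $j\le k-2$, and $F(a)=D(a)$. The term $D_{k-1}a^{k-1}$ is purely imaginary. If $J(K)<1/k$, then (3) gives
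$$\operatorname{Re}F(a)\ge1-\sum_{j=1}^{k-2}|F_j|\ge1-\sqrt{kJ(K)}>0 .$$
This proves the first claim. For $\alpha<1/k$, the set $\mathcal W_m\cap\{J\le\alpha\}$ is therefore closed in $\{J\le\alpha\}$, and hence compact. Thus $J$ attains its minimum on each nonempty open set $\mathcal W_m$. ∎

The zero policy has $f(a)=0$. We will design a plant for which good policies must have a large phase at $a$. The next lemma supplies its minimum-phase factor.

**Lemma 7.** Fix $\tau,\epsilon\in(0,1/20]$, and let $m=\lceil\epsilon\sqrt L\rceil$. For all large $L$, there is a real polynomial $\bar F=e^\gamma$, with $\gamma\in\mathcal H$, such that:

1. $\gamma$ vanishes to order at least $k-1$ at $0$, and $\gamma(a)=2\pi\mathrm im$;
2. $\|\gamma\|_{\mathcal D}<13\epsilon$;
3. $\epsilon|\bar F|<5/\tau$ on $\overline{\mathbb D}$;
4. $\epsilon|\bar F(w(t))|>2/\tau$ for $\tau^2L\le t\le(1-\tau^2)L$.

**Proof.** In this proof, the implied constants depend only on $k,\tau,\epsilon$. Let
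$$\ell_a(q)=\sum_{j\ge k-1}\frac{(\bar aq)^j}{j}=-\log(1-\bar aq)+O(1),\qquad q\in\overline{\mathbb D}.$$
Then $\|\ell_a\|_{\mathcal D}^2\le-\log(1-|a|^2)\le L$.

On $\overline{\mathbb D}$, we have $\operatorname{Im}\ell_a=O(1)$ and $-O(1)\le\operatorname{Re}\ell_a\le L+O(1)$. At each point, at least one of $\ell_a,\ell_{\bar a}$ is $O(1)$, because $|1-\bar aq|+|1-aq|\ge|a-\bar a|$. For $0\le t\le L$, we have $1-\bar aw(t)\in[e^{-t},2e^{-t}]$. Hence $\ell_a(w(t))=t+O(1)$, while $\ell_{\bar a}(w(t))=O(1)$ since $\omega^2\neq1$.

Define the real functions
$$\varphi=(\ell_a+\ell_{\bar a})/L,\qquad \psi=\mathrm i(\ell_a-\ell_{\bar a})/L .$$
The preceding estimates show that:

- $\|\varphi\|_{\mathcal D}$ and $\|\psi\|_{\mathcal D}$ are at most $2/\sqrt L$;
- on $\overline{\mathbb D}$, $\varphi$ is within $O(1/L)$ of $[0,1]$ and $\operatorname{Re}\psi=O(1/L)$;
- $\varphi(w(t))=t/L+O(1/L)$ and $\psi(w(t))=\mathrm it/L+O(1/L)$ for $0\le t\le L$.

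Let $\Psi(x)=\big(1-(2x-1)^{2\nu}\big)\log\frac4{\tau\epsilon}$. Then $\Psi(0)=\Psi(1)=0$ and $\epsilon e^\Psi\le4/\tau$ on $\mathbb R$. Fix the integer $\nu$ so large that $\epsilon e^\Psi\ge3/\tau$ on $[\tau^2,1-\tau^2]$. Set
$$\gamma_0=\Psi\circ\varphi+\beta_1\varphi+\beta_2\psi .$$
The equation $\gamma_0(a)=2\pi\mathrm im$ has a real solution with $\beta_1=O(m/L)$ and $\beta_2=2\pi m+O(m/L)$. As $L\to\infty$, it follows that
$$\|\gamma_0\|_{\mathcal D}\le4\pi\epsilon+o(1),\qquad \operatorname{Re}\gamma_0=\Psi(\operatorname{Re}\varphi)+o(1)\ \text{ uniformly on }\overline{\mathbb D}.$$
Thus $e^{\gamma_0}$ has properties 1–4 for large $L$.

To obtain a polynomial, write $e^{\gamma_0}=1+q^{k-1}(q-a)(q-\bar a)g$ with $g\in\mathcal H$ real. Replace $g$ by a Taylor polynomial of high degree. The result has no zero in $\overline{\mathbb D}$, and the strict inequalities persist. Its logarithm at $a$ lies in $2\pi\mathrm i\mathbb Z$ and is close to $2\pi\mathrm im$, so property 1 persists as well. ∎

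We also need an estimate along the radius $w(t)$. The Fejér–Riesz inequality (Duren, 1970, Theorem 3.13) gives, for $g\in\mathcal H$ and $0<\varrho<1$,
$$\int_0^\varrho|g(x\omega)|^2dx\le\frac\varrho2\int_0^{2\pi}|g(\varrho e^{\mathrm i\theta})|^2d\theta .$$
Integrating in $\varrho$ yields $\int_0^1|g(x\omega)|^2(1-x)\,dx\le\frac\pi2\int_{\mathbb D}|g|^2d\sigma$. By the Cauchy–Schwarz inequality, any finite union of intervals $\mathcal I\subset[0,L]$ therefore satisfies
$$\int_{\mathcal I}|g(w(t))|\,|w'(t)|\,dt\le\Big(\frac{\pi|\mathcal I|}2\int_{\mathbb D}|g|^2d\sigma\Big)^{1/2}. \tag{12}$$

**Theorem 8.** Let $k\ge3$, $\Gamma>1$ and $Q=1$. There are a plant satisfying Assumption 1 with exactly $k$ NMP zeros, an integer $p_0$, and an output-only policy $\bar K\in\mathcal S_{0,p_0}$ with the following property. For all $r<k$ and $p\ge p_0$, every $K$ joined to $0$ by a continuous path in $\{K'\in\mathcal S_{r,p}:J(K')\le J(0)\}$ satisfies
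$$J(K)\ge\Gamma J(\bar K).$$
Moreover, $J$ has a local minimizer on $\mathcal S_{r,p}$ that satisfies the same inequality.

**Proof.** Set $\tau=1/(7k\sqrt\Gamma)$. Choose $\epsilon\in(0,1/20]$ such that
$$(8450/\tau^2+4k^2)\,\epsilon^2<1/k. \tag{13}$$
Then take $L$ large, let $\bar F=e^\gamma$ be given by Lemma 7, and define
$$G=\epsilon\,G_{\rm in}\bar F .$$
This rational function has a realization satisfying Assumption 1, and its zeros in $\mathbb D$ are those of $G_{\rm in}$. Note that $\exp\|\gamma\|_{\mathcal D}^2<2$.

*A good output-only policy.* We have $|G_{\rm in}'|\le\sum_v|b_v'|$, where $v$ ranges over the $k$ zeros of $G_{\rm in}$. At each of them, $\bar F(v)=1$. A change of variables and (8) give
$$\int_{\mathbb D}|\bar FG_{\rm in}'|^2d\sigma\le k\sum_v\int_{\mathbb D}|\bar F\circ b_v|^2d\sigma\le k\sum_v\|\bar F\circ b_v\|_2^2\le2k^2. \tag{14}$$
Since $G'-G\gamma'=\epsilon\bar FG_{\rm in}'$, it follows that
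$$V(\gamma)\exp\|\gamma\|_{\mathcal D}^2<2(169+2k^2)\epsilon^2<42k^2\epsilon^2 .$$
Apply Lemma 3 with $D=1$ and $h=\gamma$, and then Lemma 2. For some $p_0\ge n$, we obtain $\bar K\in\mathcal S_{0,p_0}$ with
$$J(\bar K)<42k^2\epsilon^2. \tag{15}$$

*Descent from zero stays in $\mathcal W_0$.* By Lemma 2, properties 2 and 3, and (13)–(14),
$$J(0)=\int_{\mathbb D}|G\gamma'+\epsilon\bar FG_{\rm in}'|^2d\sigma\le2(5/\tau)^2(13\epsilon)^2+4k^2\epsilon^2<1/k .$$
Thus $0\in\mathcal W_0$. By Lemma 6, every path in the statement stays in $\mathcal W_0$, and $\mathcal W_0$ contains a local minimizer.

*Every policy in $\mathcal W_0$ is costly.* Let $K\in\mathcal W_0$. Then
$$2\pi m-\frac\pi2<\operatorname{Im}(\gamma-f)(a)=\operatorname{Im}\int_0^L(\gamma-f)'(w(t))\,w'(t)\,dt. \tag{16}$$
Split $[0,L]$ into the middle interval $[\tau^2L,(1-\tau^2)L]$ and the two ends. Lemma 2 gives $\|f\|_{\mathcal D}^2\le J(K)$. By (12), the ends contribute at most
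$$\tau\sqrt{\pi L}\,\big(13\epsilon+\sqrt{J(K)}\big).$$

On the middle interval, $1-|w(t)|\le e^{-\tau^2L}$. For $v\in\{a,\bar a\}$, we also have
$$1-|b_v(w(t))|^2=\frac{(1-|v|^2)(1-|w(t)|^2)}{|1-\bar vw(t)|^2}\le4e^{t-L}\le4e^{-\tau^2L}.$$
Hence $|G_{\rm in}(w(t))|\ge1/2$ for large $L$, and $|G(w(t))|\ge1/\tau$ by property 4. Now write
$$(\gamma-f)'=\frac{G'-Gf'}{G}-\frac{G_{\rm in}'}{G_{\rm in}} .$$
By (12) and Lemma 2, the first term contributes at most $\tau\sqrt{\pi LJ(K)/2}$.

The second term contributes, up to sign, the change in $\arg G_{\rm in}$. The factors $q^{k-2}$ and $b_a$ have constant argument on this segment. The factor $b_{\bar a}$ is a quotient of two affine functions that do not vanish there, and each changes its argument by less than $\pi$. This contribution is therefore at most $2\pi$.

Inserting these bounds into (16) gives
$$2\pi\epsilon\sqrt L-\frac{5\pi}2\le\tau\sqrt{\pi L}\,\big(13\epsilon+2\sqrt{J(K)}\big).$$
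For large $L$, independently of $K$, $r$ and $p$, the left side is at least $3\epsilon\sqrt{\pi L}$. Since $13\le1/\tau$, we conclude that
$$J(K)\ge\epsilon^2/\tau^2=49\,\Gamma k^2\epsilon^2 .$$
Comparison with (15) completes the proof. ∎

Theorem 8 applies to gradient flow from $K^0=0$ in any Riemannian metric. It also applies to (2) from $K^0=0$ under the stepsize condition preceding (6). On the same plant and from the same initial policy, $k$ past inputs allow PG to approach $J^*$ up to an exponentially small error, by Theorem 5. The lower bound does not cover restarts or steps that jump between components of a sublevel set.

The plant above may have high order. The same construction also gives a lower bound in terms of $n$.

**Corollary 9.** For every $n\ge3$ and $\Gamma>1$, there are a plant of order $n$ satisfying Assumption 1 and a weight $Q>0$ with the following property. For all $r<n$ and all large $p$, the cost has a local minimizer $K$ on $\mathcal S_{r,p}$ with $J(K)\ge\Gamma J(0)$.

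**Proof.** Take $k=n$, keep $\epsilon,L,\gamma$ from the previous proof, and let $G=G_{\rm in}$. This plant has order $n$, and $J(0)=Q\|G_{\rm in}\|_{\mathcal D}^2=Qk$.

As $Q\to0$, $V(\gamma)$ tends to $\|\gamma\|_{\mathcal D}^2<169\epsilon^2$. By (13), $2V(\gamma)<1/k$ for small $Q$. Lemmas 2 and 3 then show that $\mathcal W_m$ is nonempty for large $p$. By Lemma 6, it contains a local minimizer $K$. The Cauchy–Schwarz inequality gives $|f(a)|^2\le L\|f\|_{\mathcal D}^2$, so
$$J(K)\ge(2\pi m-\pi/2)^2/L\ge\epsilon^2 .$$
It remains to require $Q\le\epsilon^2/(k\Gamma)$. ∎

### 5.2 An obstruction for every plant with non-real NMP zeros

The preceding examples have zeros very close to the unit circle. We now take any plant satisfying Assumption 1. Let $a_1,\dots,a_s$ be the distinct zeros of $G$ in $\mathbb D$ with positive imaginary part, and suppose that $s\ge1$. Define
$$\Theta(K)=\big(\operatorname{Im}f(a_1),\dots,\operatorname{Im}f(a_s)\big).$$

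The function $\operatorname{Re}f$ has mean zero on the circle. Hence the mean of $|\operatorname{Re}f|$ equals that of $\log^+|F|^{-2}$. By Jensen's inequality and (3), this is at most $\log(2+J(K))$. Thus $|f_j|\le2\log(2+J(K))$ for all $j$, and
$$\|\Theta(K)\|_\infty\le c_1\log\big(2+J(K)\big), \tag{17}$$
where $c_1$ depends only on the plant. The next lemma constructs policies with approximately prescribed phases.

**Lemma 10.** There is $c_2\ge n$, depending only on the plant and $Q$, with the following property. For all integers $L\ge1$ and $p\ge c_2L$, there is a continuous family $K_\theta\in\mathcal S_{2s,p}$, indexed by $\theta\in[-L,L]^s$, such that
$$\|\Theta(K_\theta)-2\pi\theta\|_\infty\le c_2,\qquad J(K_\theta)\le e^{c_2L}.$$
If $\theta$ has at most $j$ non-integer coordinates, then $K_\theta\in\mathcal S_{2j,p}$. If $\theta\in\mathbb Z^s$, then $\Theta(K_\theta)=2\pi\theta$.

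**Proof.** The points $1/a_1,\dots,1/a_s$ lie in the open lower half-plane. For each $l$, choose a continuous 1-periodic curve $\mu_l$ that equals $0$ at the integers and otherwise lies in that half-plane. Let it avoid these points, wind once around $1/a_l$, and wind zero times around the others. Define
$$D_\theta(q)=\prod_{l=1}^s\big(1-\mu_l(\theta_l)q\big)\big(1-\overline{\mu_l(\theta_l)}q\big).$$
This real polynomial is positive on $\mathbb R$ and nonzero on $Z$. Its degree is at most twice the number of non-integer coordinates of $\theta$.

Near each point of $Z$, take the branch of $\log D_\theta$ that is continuous in $\theta$ and vanishes at $\theta=0$. Let $h_\theta$ be the Hermite interpolant of these branches, of degree at most $k$. It is real and continuous in $\theta$. Moreover, $h_\theta(0)=0$ and $e^{h_\theta}-D_\theta$ vanishes on $Z$.

Increasing $\theta_l$ by one adds $2\pi\mathrm i$ to the branch at $a_l$ and subtracts it at $\bar a_l$. The other branches do not change. Hence $\operatorname{Im}h_\theta(a_l)-2\pi\theta_l$ is periodic, bounded, and zero on $\mathbb Z^s$. Also, the coefficients of $h_\theta$ are at most $cL$ in absolute value on the cube.

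Let $K_\theta$ be the policy of Lemma 3 for $(D_\theta,h_\theta)$. On a fixed disc of radius greater than one, $e^{\pm h_\theta}$ and $(e^{h_\theta}-D_\theta)/G$ are bounded by $e^{cL}$. On a smaller fixed disc, still of radius greater than one, the truncation error decays geometrically in $p$. If $c_2$ is large and $p\ge c_2L$, the return difference therefore satisfies $|F_\theta e^{-h_\theta}-1|\le1/2$ there.

Thus $K_\theta$ is stabilizing and $|f_\theta-h_\theta|\le1$ on that disc. This gives the bound on $\Theta$. Cauchy's estimate and (9) give the bound on $J$. For $\theta\in\mathbb Z^s$, we have $F_\theta(a_l)=D_\theta(a_l)=1$, which forces $f_\theta(a_l)=2\pi\mathrm i\theta_l$. ∎

**Theorem 11.** Let Assumption 1 hold and let $s\ge1$. There is $\kappa\ge1$, depending only on the plant and $Q$, such that the following statements hold.

(a) If $r\le1$ and $p$ is large, then $J$ has at least $(p/\kappa)^s$ local minimizers of cost at least $e^{p/\kappa}$. They lie in distinct connected components of $\mathcal S_{r,p}$.

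(b) If $r<2s$, $\alpha\ge2$ and $p\ge\kappa\log\alpha$, then $J$ has a stationary point $K$ on $\mathcal S_{r,p}$ with $\alpha\le J(K)\le\alpha^\kappa$.

**Proof.** (a) For $r\le1$, the number $F(a_l)=1+D_1a_l$ is never a negative real. Hence no coordinate of $\Theta$ takes a value in $\pi+2\pi\mathbb Z$. Take $L=\lfloor p/c_2\rfloor$. The policies $K_\theta$ with integer $\theta$ then lie in distinct components. Each component contains a local minimizer, because the sublevel sets are compact.

At least $L^s$ of these integer vectors satisfy $\|\theta\|_\infty\ge L/2$. On their components, $\|\Theta\|_\infty\ge\pi(L-1)$. The cost bound follows from (17).

(b) Let $j=\lfloor r/2\rfloor+1$, so that $j\le s$ and $2j-2\le r\le2j-1$. In this part, we keep only the first $j$ coordinates of $\Theta$ and set the remaining coordinates of $\theta$ to zero.

Lagrange interpolation at $a_1,\dots,a_j$ and their conjugates is exact for polynomials of degree at most $2j-1$. Evaluating it at $0$ gives fixed numbers $v_l\ne0$ such that, for every $K\in\mathcal S_{r,p}$,
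$$1=D(0)=\sum_{l=1}^j\operatorname{Re}\big(v_lD(a_l)\big)=\sum_{l=1}^j\operatorname{Re}\big(v_lF(a_l)\big).$$
Consequently, $\Theta$ omits every $\vartheta\in\mathbb R^j$ for which all the numbers $v_le^{\mathrm i\vartheta_l}$ are negative. These points form a translate of $2\pi\mathbb Z^j$.

Set $\beta=c_1\log(2+\alpha)$ and choose an omitted point with $\beta<\|\vartheta\|_\infty\le\beta+2\pi$. Let $L$ be the least integer with $2\pi L>\|\vartheta\|_\infty+c_2$. Then $c_2L\le\kappa\log\alpha$ for a suitable $\kappa$.

On the boundary $\Omega$ of $[-L,L]^j$, at least one coordinate is an integer. By Lemma 10, $\theta\mapsto K_\theta$ therefore maps $\Omega$ into $\mathcal S_{r,p}\cap\{J\le\alpha^\kappa\}$. The straight-line homotopy from $\Theta(K_\theta)$ to $2\pi\theta$ avoids $\vartheta$, and $2\pi\Omega$ encloses $\vartheta$. Hence the map
$$\Omega\to\mathbb R^j\setminus\{\vartheta\},\qquad\theta\mapsto\Theta(K_\theta), \tag{18}$$
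is not homotopic to a constant. For $j=1$, this means that its two values lie on opposite sides of $\vartheta$.

Suppose that the compact set $\{\alpha\le J\le\alpha^\kappa\}$ contains no stationary point. Then $\|\nabla J\|$ is bounded away from zero on it. Gradient flow in $\mathcal S_{r,p}$ moves all $K_\theta$, $\theta\in\Omega$, into $\{J\le\alpha\}$ in a common finite time, and $\Theta$ avoids $\vartheta$ throughout. By (17), the final values of $\Theta$ lie in the convex set $[-\beta,\beta]^j$, which does not contain $\vartheta$. Thus (18) is homotopic to a constant, a contradiction. ∎

The use of cube boundaries in (b) is inspired by Hattori's (1975) description of generic hyperplane complements.

Fixing $\alpha>\max\{2,J^*\}$ and letting $p\to\infty$ shows that no inequality of the form (11) holds when $r<2s$. If the relative degree is one and all finite NMP zeros are simple and non-real, then $k=2s+1$. For every such plant, the least $r$ that permits (11) is therefore $k-1$ or $k$. For $r\ge2$, the stationary points in (b) may be saddles.

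As an example, the plant $y_t=u_{t-1}+4u_{t-3}$ has $k=3$ and $s=1$. Theorem 5 applies with three past inputs. With at most one, the number of spurious local minima grows at least linearly in the length of the output window.

## 6. Conclusion

We have studied how far the input window of IOF can be shortened for stable SISO plants without zeros on the unit circle. Under the steady-state warm-up cost, $k$ past inputs give global convergence up to an exponentially small error. For every $k\ge3$, there are plants on which fewer inputs trap descent at an arbitrarily poor cost, however many outputs are added.

Several questions remain open. We have not settled whether the threshold is sharp for $k\le2$, nor which individual plants have a benign landscape when $2s\le r<k$. It would also be useful to find the corresponding threshold for unstable plants and for plants with several inputs and outputs.
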